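# ON THE CONVERGENCE AND MAGNIFICATION OF THE TWO-DIMENSIONAL KOHONEN ALGORITHM WITH NONUNIFORM STIMULI

Claude

*Autonomous unpublished manuscript*

> We study the Kohonen algorithm on a large $n\times n$ array, with stimuli in the unit square and an exponential neighborhood function corrected near the border. For every density in a $C^2$ neighborhood of the uniform one, independent of $n$, there is a stable, topology-preserving equilibrium. No product form is assumed. Started from the regular grid with small decreasing steps, the algorithm stays organized and converges to this equilibrium with probability close to 1. As $n\to\infty$, the equilibria converge to a solution of a quasilinear elliptic system. The limiting density of the weights is not a function of the stimuli density, so no magnification law holds.

**Introduction.** Kohonen's algorithm [10] fits an array of units to a stream of random stimuli. It is expected to settle in a state that is *organized*, with neighboring units responding to neighboring stimuli, and that *quantizes* the stimuli distribution. The arrays used in practice are two-dimensional, but these properties are well understood only in dimension one. We prove both for a two-dimensional array and an open set of densities, and we determine how the units are distributed.

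THE NETWORK. The unit set is $I=\{1,\dots,n\}^2$. Fix a width $T>0$ and put
$$r=e^{-1/T},\qquad \kappa=\frac r{(1-r)^2},\qquad \vartheta=\sqrt{\kappa+\tfrac14}=\frac{1+r}{2(1-r)},\qquad w=\sqrt{2\kappa+\tfrac14}.$$
We assume $\kappa\ge\frac12$, which holds for $T\ge0.76$. Constants $c,C>0$ depend only on $T$ and may change from line to line.

Let $L$ be the graph Laplacian of the path $\{1,\dots,n\}$. The exponential kernel $r^{|i-k|}/(2\vartheta)$ is the inverse of $\kappa L+\mathrm{Diag}(\vartheta+\frac12,1,\dots,1,\vartheta+\frac12)$. We change the two extreme entries and set
$$p=\mathrm{Diag}(w+\tfrac12,1,\dots,1,w+\tfrac12),\qquad G=(\kappa L+p)^{-1},\qquad \sigma(i,k)=4\vartheta^2G_{i_1k_1}G_{i_2k_2}.$$
The entries of $G$ are positive, and the resolvent identity gives
$$0\le \frac{r^{|i-k|}}{2\vartheta}-G_{ik}\le C\,(r^{i+k}+r^{2n-i-k}).\tag{1}$$
Thus $\sigma$ is symmetric and $(0,1]$-valued. It equals the usual function $\exp(-|i-k|_1/T)$ up to a term that decays exponentially away from the border. The correction makes the equilibrium for uniform stimuli exactly equispaced.

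THE LEARNING RULE. The stimuli $\omega^t$ are i.i.d. with density $f$ on $[0,1]^2$. If $i^{t+1}$ is the unit whose weight is closest to $\omega^{t+1}$, then
$$X_j^{t+1}=X_j^t-\varepsilon_{t+1}\,\sigma(i^{t+1},j)\,(X_j^t-\omega^{t+1}),\qquad j\in I,$$
where $\varepsilon_t\in(0,1)$, $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^2<\infty$. With $C_k$ denoting the Voronoï cell of $x_k$, the mean ODE is
$$\dot x=-h^\sigma(x),\qquad h_i^\sigma(x)=\sum_k\sigma(i,k)\int_{C_k}(x_i-\omega)f(\omega)\,d\omega .\tag{2}$$

Put $\ell=n-1+2w$ and $\xi_k=w+k-1$. The *regular grid* is $x^\circ_i=(\xi_{i_1},\xi_{i_2})/\ell$.

DEFINITION 1. Write a state as $x=x^\circ+U/\ell$, with $U=(u,v)$.

- The *axial slopes* of $u$ are $u_{e+1,j}-u_{e,j}$ for $1\le e<n$, together with $u_{1,j}/w$ for $e=0$ and $-u_{n,j}/w$ for $e=n$.
- Its *shear slopes* are $u_{k,e+1}-u_{k,e}$ for $1\le e<n$, together with $0$ for $e=0,n$.

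The slopes of $v$ are defined by exchanging the indices. These four arrays form $\nabla U$, and the differences of adjacent entries within each array form $\nabla^2U$. We set $\mathcal O(\eta)=\{x:\|\nabla U\|_\infty\le\eta\}$.

For small $\eta$, the states in $\mathcal O(\eta)$ are organized. Each coordinate increases with the corresponding index, the cells of adjacent units share an edge, and the cells of $i$ and $k$ do not touch if $|i-k|_\infty\ge2$.

EARLIER WORK AND NEW RESULTS. In dimension one, convergence after ordering was proved for uniform stimuli in [3], and for log-concave densities in [9] and [1]. In higher dimension there is no potential [7], and no organized absorbing set is known [4].

Fort and Pagès [9] computed $\nabla h^\sigma$ in any dimension. They showed that products of one-dimensional equilibria are equilibria for product distributions, and that many of these are unstable. They asked for a proof that the uniform square grid is stable, in particular with eight neighbors, and for stable equilibria under more general assumptions.

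Ritter and Schulten [15] formally derived a continuum equation for the organized state, whose existence they assumed. They obtained the one-dimensional law $f^{2/3}$ for the density of the weights, and argued that no local law should be expected in the plane. The one-dimensional exponent was refined in [14] and [5]. Without neighbors the ODE is a gradient flow, and a continuum model of it near the hexagonal lattice is studied in [2].

Our main result is Theorem 2. If $\|f-1\|_{C^2}$ is below a threshold independent of $n$, then $\mathcal O(\eta)$ contains exactly one equilibrium. It is stable, it attracts the regular grid, and its quantization error has the optimal order. Theorem 3 identifies the limit as $n\to\infty$, and Theorem 4 shows that no magnification law exists. We know of no earlier result of this kind for nonproduct densities.

The uniformity in $n$ is the main difficulty. A fixed change of density moves the weights across a number of cells proportional to $n$, so a perturbation argument at fixed $n$ does not suffice. We use discrete elliptic estimates instead, in the spirit of work on the Cauchy–Born rule for crystals [6].

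Section 1 treats the linearization for uniform stimuli. Section 2 deals with nonuniform stimuli and Section 3 with large networks. Section 4 lists what remains open.

The Euclidean product and norm are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. In a tensor product, the first factor acts on the first index.

## 1. The linearized algorithm for uniform stimuli.

In the proofs we dilate the square to $[0,\ell]^2$, so that $x=x^\circ+U$ and the grid has mesh 1. We put $F(\omega)=f(\omega/\ell)$, $\mathbf G=G\otimes G$ and
$$h_i(U)=\sum_k\mathbf G_{ik}\int_{C_k}(x_i-\omega)F(\omega)\,d\omega .$$
Then (2) becomes $\dot U=-h(U)$ after a change of time, and $\nabla h^\sigma=4\vartheta^2\ell^{-2}\nabla h$.

The axial slopes have zero weighted mean along each line, and the shear slopes vanish at $e=0,n$. Hence
$$\|U\|\le Cn\|\nabla U\|,\qquad \|\nabla U\|\le Cn\|\nabla^2U\|,\qquad \|\nabla^2U\|\le C\|\nabla U\|.\tag{3}$$
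We shall also use the following consequence of Definition 1:

(4) *every entry on the boundary of a shear array is either $0$ or $\pm w$ times an entry of $\nabla^2U$.*

1.1. *The gradient at the regular grid.* For $z\in\mathbb R^n$ and $1\le e<n$, put $z'_e=z_{e+1}-z_e$ and $\bar z_e=(z_e+z_{e+1})/2$. Then $\langle y,Lz\rangle=\sum y'_ez'_e$. Define matrices $B$, $D$, $E$ by
$$\langle y,Bz\rangle=\sum\bar y_e\bar z_e,\qquad \langle y,Dz\rangle=-\sum y'_e\bar z_e,\qquad E=\mathrm{Diag}(1,0,\dots,0,1).$$
One has $p=B+\frac14L+wE$. We also set
$$m=-\kappa(D+D^{\top})=\mathrm{Diag}(-\kappa,0,\dots,0,\kappa),\qquad q=\tfrac1{12}(B+\tfrac14L)+\tfrac13w^3E,$$
$$H=\kappa(D-D^\top)=2\kappa D+m,\qquad P=Gp,\qquad Q=\mathrm{Id}-P=\kappa GL.$$
The matrices $P$ and $Q$ are self-adjoint for $\langle y,z\rangle_p=\langle y,pz\rangle$, with spectrum in $[0,1]$. We write $|\cdot|_p$ for the associated norm. Moreover,
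$$pQ=\kappa LP=\kappa L-\kappa^2LGL,\qquad cL\le pQ\le\kappa L.\tag{5}$$

PROPOSITION 1. *Let $F\equiv1$. The regular grid is an equilibrium, and remains one if the grid and the square are stretched together along the axes. The first component of $AU$, where $A=\nabla h(0)$, is*
$$u-\mathbf G\big[(B\otimes p+q\otimes L)u+(D^\top\otimes m+m\otimes D)v\big]-(GHG\otimes G)(\pi_0+\pi_1),\tag{6}$$
*with*
$$\pi_0=(D\otimes p)u+(p\otimes D)v,\qquad \pi_1=(m\otimes L)u+(L\otimes m)v .$$
*The second component is obtained by exchanging the coordinates.*

PROOF. The one-dimensional cells of $\xi$ have lengths $p_{kk}$. Their first and second moments about $\xi_k$ are $m_{kk}$ and $q_{kk}$, because $\int_{-w}^{1/2}z\,dz=-\kappa$. Since $m\mathbf 1=\kappa L\xi$, we have $Gp\mathbf 1=\mathbf 1$ and $G(p\xi+m\mathbf 1)=\xi$. So $\xi$ is a one-dimensional equilibrium. The cells of a product grid are products, and the first claim follows.

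We differentiate as in [9, Lemma 11]. Put $z=\omega-x_k$ on $C_k$. The edge between the cells $(e,j)$ and $(e+1,j)$ has normal velocity $\bar u_{e,j}-z_2v'_{e,j}$, and similarly for horizontal edges. Integrating the outward velocity over $\partial C_k$ gives $(\pi_0+\pi_1)_k$. Integrating it against $z_1$ gives the bracket in (6).

Finally, write $x_i-\omega=-z-(x_k-x_i)$. The matrix with entries $G_{ik}(\xi_k-\xi_i)$ is $GHG$, because $H$ is the commutator of $\mathrm{Diag}(\xi)$ with $G^{-1}$. □

1.2. *Stability, uniformly in the size.*

THEOREM 1. *There is $n_0$ such that, for $n\ge n_0$, every complex $U$ and every $\lambda$ with $\operatorname{Re}\lambda\ge0$,*
$$|\lambda|\,\|U\|+\|\nabla^2U\|\le C\|(A+\lambda)U\|.$$

The proof rests on the choice of a Lyapunov matrix,
$$\Lambda=(G^{-1}\otimes p)\oplus(p\otimes G^{-1}),\qquad \mathrm{Id}\le\Lambda\le C\,\mathrm{Id}.$$
It turns the coupling between $u$ and $v$ into a square, up to border terms. Put $\mathcal B(\varphi,U)=\langle\Lambda\varphi,AU\rangle$. Since $G^{-1}-B=\vartheta^2L+wE$, formula (6) gives
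$$\begin{aligned}\mathcal B(\varphi,U)={}&\big\langle\varphi^1,[(\vartheta^2L+wE)\otimes p+(B-q/\kappa)\otimes pQ]u\big\rangle\\&-\big\langle\varphi^1,(D^\top\otimes pGm+m\otimes pGD)v\big\rangle\\&+\big\langle(H\otimes p)\varphi^1,\mathbf G(\pi_0+\pi_1)\big\rangle+\text{sym},\end{aligned}\tag{7}$$
where "sym" stands for the same terms with the coordinates exchanged.

LEMMA 2. *For large $n$, $|\mathcal B(\varphi,U)|\le C\|\nabla\varphi\|\|\nabla U\|$ and $\mathcal B(U,U)\ge c\|\nabla U\|^2$.*

PROOF. The entries of $(p^{-1}D\otimes\mathrm{Id})u$ are weighted means of two adjacent axial slopes. Those of $(m\otimes\mathrm{Id})u$ are multiples of axial slopes. Together with (5), this gives the upper bound.

Below, equalities and inequalities between quadratic forms hold up to $o(1)\|\nabla U\|^2$ as $n\to\infty$. These errors come from the interaction of opposite sides of the square. Put $g_k=r^{k-1}$ and $\gamma=1/(w+\vartheta)$. Applying $G^{-1}$ to $g$, and using $w^2-\vartheta^2=\kappa$, we find
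$$G_{1k}=\gamma g_k+O(r^n),\qquad \kappa\gamma=w-\vartheta,\qquad g'=-\bar g/\vartheta,\qquad \sum\bar g_e^2=\vartheta/2+O(r^n).\tag{8}$$

*Step 1 (interior terms).* Regard $u$ as a sequence of rows $u_{k\cdot}$, and put
$$S(u)=\vartheta^2\sum_e|u'_e|_p^2,\qquad R(u)=\sum_e\langle\bar u_e,Q\bar u_e\rangle_p .$$
Define $S(v)$ and $R(v)$ by symmetry. We have
$$B-\frac q\kappa=\Big(1-\frac1{12\kappa}\Big)B-\frac{L}{48\kappa}-\frac{w^3}{3\kappa}E .$$
As $\kappa\ge\frac12$, the first line of (7) with $\varphi=U$ is at least
$$\tfrac{17}{18}S(u)+\tfrac56R(u)+\sum_{y=u_{1\cdot},\,u_{n\cdot}}w\big(|y|_p^2-\tfrac56\langle y,Qy\rangle_p\big).\tag{9}$$
Put $\Pi=\mathbf G\pi_0$, and write $H=2\kappa D+m$ in the pairing with $\Pi$. The part $2\kappa D$, added to its symmetric counterpart, gives the nonnegative term $2\kappa\langle\pi_0,\Pi\rangle$.

*Step 2 (border terms).* Every remaining term contains $m$, and splits into contributions of the sides of the square. By symmetry we consider the left side only. Put
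$$y=u_{1\cdot},\qquad V=\sum_kP_{1k}v_{k\cdot},\qquad W=v_{1\cdot}-V,\qquad J=\sum_k(GD)_{1k}u_{k\cdot}.$$
The contribution of this side is
$$\kappa\langle Py,Dv_{1\cdot}\rangle+\kappa\langle y,DV\rangle-\kappa\langle y,\Pi_{1\cdot}\rangle_p-\langle2\kappa J-\kappa\gamma y,Qy\rangle_p-\langle HV,Qy\rangle .$$
The first two terms come from the second line of (7) and its symmetric counterpart. The last two come from $\pi_1$.

We have $\langle y,\Pi_{1\cdot}\rangle_p=\langle Py,J\rangle_p+\langle Py,DV\rangle$. Using $P+Q=\mathrm{Id}$ and $H=\kappa(D-D^\top)$, the contribution becomes
$$-2\kappa\langle y,J\rangle_p+\kappa\gamma\langle y,Qy\rangle_p+\kappa\langle y,\Pi_{1\cdot}\rangle_p+\kappa\langle Qy,D^\top V\rangle+\kappa\langle Py,DW\rangle.\tag{10}$$
By (5), $\kappa\|(Py)'\|^2=\langle Py,Qy\rangle_p$. Since $\kappa\le\vartheta^2$, the absolute values of the last three terms of (10) are at most, respectively,
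$$\frac{\kappa\gamma}4|y|_p^2+\frac\kappa\gamma|\Pi_{1\cdot}|_p^2,\qquad \kappa\gamma|Qy|_p^2+\frac{\vartheta^2}{4\gamma}\|V'\|^2,\qquad \kappa\gamma\langle Py,Qy\rangle_p+\frac1{4\gamma}\|\bar W\|^2.\tag{11}$$
The two terms containing $Q$ add up to the second term of (10), and so cancel it.

For $z\in\mathbb R^n$, the Cauchy–Schwarz inequality gives
$$z_1^2\le G_{11}\langle z,G^{-1}z\rangle,\qquad (Pz)_1^2\le G_{11}|z|_p^2,\qquad (Qz)_1^2\le(p_{11}^{-1}-G_{11})\langle z,Qz\rangle_p .$$
All three constants are at most $\gamma+o(1)$. In each inequality, the functionals at the two ends are asymptotically orthogonal, so the same bound holds for the sum over both ends.

Sum (11) over the four sides, and use $G^{-1}\otimes G^{-1}\ge G^{-1}\otimes p$. The terms in $\Pi$ are absorbed by $2\kappa\langle\pi_0,\Pi\rangle$. The terms in $V$ and $W$ cost at most one quarter of $S(u)+S(v)$ and of $R(u)+R(v)$.

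*Step 3 (a form in two variables).* Put $Y=\sum\bar g_eu'_e$ and $Z=y+Y$. Summation by parts and (8) give
$$J=\gamma Z,\qquad \sum\bar g_e\bar u_e=\vartheta Z,$$
up to negligible errors. By Bessel's inequality, $\frac12S(u)+\frac12R(u)$ dominates the sum, over the left and right sides, of $\vartheta(|Y|_p^2+\langle Z,QZ\rangle_p)$.

Diagonalize $Q$, and put $b=w/\vartheta-1$, so that $b>0$ and $1-2b-b^2>0$. For an eigenvalue $\beta\in[0,1]$, the terms now attached to one side are $\vartheta$ times
$$Y^2+\beta Z^2-2byZ+\big[(1+b)(1-\tfrac56\beta)-\tfrac b4\big]y^2 .$$
This is affine in $\beta$. At $\beta=0$ and $\beta=1$ it equals, respectively,
$$(Y-by)^2+(1-\tfrac54b-b^2)y^2,\qquad (Y+bZ)^2+(1-2b-b^2)Z^2+(\tfrac16-\tfrac b{12})y^2 .$$
Both are at least $y^2/8$.

We have spent three quarters of $S$ and of $R$ in (9). Therefore
$$\mathcal B(U,U)\ge\tfrac1{12}\big(S(u)+R(u)+S(v)+R(v)\big)+\frac\vartheta8\sum_{\text{sides}}|y|_p^2 .$$
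By (5), the right-hand side is at least $c\|\nabla U\|^2$. □

LEMMA 3. *For large $n$, $\|\nabla^2U\|\le C\|AU\|$.*

PROOF. Put $L_D=L+E/w$. The entries of $(L_D\otimes\mathrm{Id})u$ are differences of consecutive axial slopes. We compare $\mathcal B$ with
$$\mathcal B_0(\varphi,U)=\big\langle\varphi^1,[(3\kappa+\tfrac14)L_D\otimes p+(\kappa-\tfrac1{12})p\otimes L]u+2\kappa(D^\top\otimes D)v\big\rangle+\text{sym}.$$

*Step 1 (regularity for $\mathcal B_0$).* Suppose that $\mathcal B_0(\cdot,U)=\langle\cdot,z\rangle$. Put
$$N_1(u)^2=\langle u,(L_Dp^{-1}L_D\otimes p)u\rangle,\qquad N_2(u)^2=\langle u,(L_D\otimes L)u\rangle,$$
and test with $\varphi^1=(p^{-1}L_D\otimes\mathrm{Id})u$ and its symmetric counterpart. Jensen's inequality gives $Dp^{-1}D^\top\le L$ and $D^\top p^{-1}D\le L_D$. Hence
$$\langle\varphi,z\rangle\ge(3\kappa+\tfrac14)N_1(u)^2-2\kappa N_1(u)N_2(v)+(\kappa-\tfrac1{12})N_2(v)^2+\text{sym}.$$
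This form is positive definite, since $3\kappa^2-\frac1{48}>\kappa^2$. So $N_1,N_2\le C\|z\|$. The equation then bounds $(\mathrm{Id}\otimes L)u$ and $(L\otimes\mathrm{Id})v$. Thus $\|\nabla^2U\|\le C\|z\|$, and in particular $\mathcal B_0$ is nondegenerate.

*Step 2 (comparison).* Write $\approx$ for equality up to $O(\|\nabla\varphi\|\|\nabla^2U\|)$. We claim that $\mathcal B\approx\mathcal B_0$.

The matrix $\kappa B-q-(\kappa-\frac1{12})p$ is a combination of $L$ and $E$. By (4) and (5), we may therefore replace $(B-q/\kappa)\otimes pQ$ by $(\kappa-\frac1{12})p\otimes L$ in (7).

Put $e_u=(p^{-1}D\otimes\mathrm{Id})u$ and $e_v=(\mathrm{Id}\otimes p^{-1}D)v$. Their lattice differences are controlled by $\nabla^2U$, as is $\pi_1$. Since $\mathbf G\pi_0=(P\otimes P)(e_u+e_v)$, the pairing on the third line of (7) is
$$\approx\big\langle((2\kappa D+m)\otimes p)\varphi^1,e_u+e_v\big\rangle .$$
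This expression has three parts.

- The part with $D$ is $\approx2\kappa\langle\varphi^1,(L_D\otimes p)u+(D^\top\otimes D)v\rangle$.
- The part with $m$ and $e_v$ cancels the term $m\otimes pGD$ of (7), up to an admissible error.
- The part with $m$ and $e_u$ is $\approx-(\kappa/w)\langle\varphi^1,(E\otimes p)u\rangle$. It turns $\vartheta^2L+wE$ into $\vartheta^2L_D$.

It remains to show that $\langle\varphi^1,(D^\top\otimes pGm)v\rangle\approx0$. Put
$$\psi=(\mathrm{Id}\otimes P)\varphi^1,\qquad K_j=\langle D\psi_{\cdot j},(e_v)_{\cdot j}\rangle .$$
The term in question is $\approx-\kappa w(K_1+K_n)$. Now
$$K_{j+1}-K_j=\langle\psi_{\cdot,j+1}-\psi_{\cdot j},D^\top(e_v)_{\cdot,j+1}\rangle+\langle D\psi_{\cdot j},(e_v)_{\cdot,j+1}-(e_v)_{\cdot j}\rangle .$$
As $D^\top$ involves only differences, $\sum|K_{j+1}-K_j|\approx0$. Also $n^{-1}\sum K_j=n^{-1}\langle\psi,(D^\top\otimes\mathrm{Id})e_v\rangle\approx0$ by (3). So every $K_j\approx0$, and the claim follows.

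*Step 3.* Given $U$, solve $\mathcal B_0(\cdot,U_0)=\mathcal B(\cdot,U)$. Step 1 gives $\|\nabla^2U_0\|\le C\|AU\|$. Moreover,
$$\mathcal B(\varphi,U-U_0)=(\mathcal B_0-\mathcal B)(\varphi,U_0).$$
Take $\varphi=U-U_0$. Lemma 2 and Step 2 give $\|\nabla(U-U_0)\|\le C\|\nabla^2U_0\|$, and the last inequality in (3) concludes. □

PROOF OF THEOREM 1. Pair $z=(A+\lambda)U$ with $\Lambda\bar U$. The real part gives $\|\nabla U\|^2\le C\|U\|\|z\|$. The upper bound of Lemma 2 then gives $|\lambda|\|U\|\le C\|z\|$. Hence $\|AU\|\le C\|z\|$, and Lemma 3 applies. □

## 2. Convergence for nonuniform stimuli.

THEOREM 2. *There are $\eta,\delta_0>0$ and $n_0$, depending only on $T$, such that the following holds for every $n\ge n_0$ and every density $f$ with $\delta:=\|f-1\|_{C^2}\le\delta_0$.*

(a) *The set $\mathcal O(\eta)$ contains exactly one equilibrium $x^*$. It lies in $\mathcal O(C\delta)$, and*
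$$\int\min_i|x_i^*-\omega|^2f(\omega)\,d\omega\le Cn^{-2}.$$

(b) *Every eigenvalue of $\nabla h^\sigma(x^*)$ has real part at least $cn^{-4}$.*

(c) *The solution of (2) starting from $x^\circ$ stays in $\mathcal O(\eta/2)$ and converges to $x^*$.*

(d) *Let $X^0=x^\circ$ and $\theta>0$. If $\sum\varepsilon_t^2$ is small enough, depending on $n$, $f$ and $\theta$, then*
$$\mathbb P\big(X^t\in\mathcal O(\eta)\text{ for all }t,\text{ and }X^t\to x^*\big)\ge1-\theta .$$

The order $n^{-2}$ in (a) is the best possible with $n^2$ points.

Two ingredients are needed besides Theorem 1. We must express the nonlinear terms through second differences. We must also strengthen the $\ell^2$ norm, since in the plane $\|\nabla^2U\|$ just fails to control $\|\nabla U\|_\infty$.

2.1. *The nonlinear terms.* Let $d_i$ be the distance from $i$ to the border units. Let $(\nabla\varphi)_i$ denote the four slopes with index $i$. For an array $z$, put
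$$[z]_i=\sum_ke^{-c|i-k|}|z_k|,$$
where $c$ may decrease from one occurrence to the next.

LEMMA 4. *There is $\eta_0>0$ such that the following holds when $\|\nabla U\|_\infty\le\eta_0$ and $\delta\le1$.*

(a) *$A=\mathcal K\nabla^2$, where $|\mathcal K_{ik}|\le Ce^{-c|i-k|}$.*

(b) *For every $\varphi$,*
$$|((\nabla h(U)-A)\varphi)_i|\le C(\|\nabla U\|_\infty+\delta)[\nabla^2\varphi]_i+C\Big([\nabla^2U]_i+\frac\delta n\Big)\Big(|(\nabla\varphi)_i|+\frac{|\varphi_i|}n\Big).$$

(c) $h_i(0)=-(2\kappa+\frac1{12})\nabla F(x_i^\circ)+O(\delta n^{-2}+\delta n^{-1}e^{-cd_i})$.

PROOF. *Step 1 (the cells).* For small slopes, the polygon $C_k-x_k$ is cut out by the bisectors with the units $j$ such that $|j-k|_\infty=1$, and by the adjacent sides of the square. Indeed, at the regular grid the other constraints hold with a margin of order $|j-k|^2$.

These lines depend smoothly on the slopes near $k$. The area and first moment of the polygon are $C^1$ functions of these slopes, and their derivatives are integrals along its edges [9, Lemma 11]. Any two of the lines are either uniformly transversal or stay apart near the polygon. So each edge is the interval, possibly empty, between a maximum and a minimum of smooth functions. The derivatives are therefore Lipschitz.

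*Step 2 (the case $F\equiv1$).* Here
$$h_i=\sum_k\mathbf G_{ik}\Big(|C_k|(x_i-x_k)-\int_{C_k}(\omega-x_k)\,d\omega\Big).$$
Express all differences of positions as sums of slopes along fixed shortest paths. This defines a function $\mathcal H(s)$ of an arbitrary small slope array $s$, with $h_i=\mathcal H(\nabla U)$. By Step 1 and (1),
$$|d\mathcal H(s)t|\le C[t]_i,\qquad |(d\mathcal H(s)-d\mathcal H(\tilde s))t|\le C[s-\tilde s]_i[t]_i .\tag{12}$$

Split $\mathcal H=\mathcal H_0+\mathcal H_1$, where $\mathcal H_0$ uses the kernel $r^{|i-k|_1}/(4\vartheta^2)$ restricted to $|k-i|_\infty<d_i$. By (1), $\mathcal H_1$ satisfies (12) with an extra factor $e^{-cd_i}$.

Let $s^\flat$ be obtained by freezing each of the four arrays at its value at $i$. Let $s^\sharp$ be $s^\flat$ with the shears set to zero. Then $\mathcal H(s^\sharp)=0$ by Proposition 1. Also $\mathcal H_0(s^\flat)=\mathcal H_0(s^\sharp)=0$, because the cells of a lattice are centrally symmetric and have equal areas. Differentiating these identities gives
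$$d\mathcal H(s)t=\big(d\mathcal H(s)t-d\mathcal H(s^\flat)t^\flat\big)+\big(d\mathcal H_1(s^\flat)t^\flat-d\mathcal H_1(s^\sharp)t^\sharp\big).\tag{13}$$

For $t=\nabla\varphi$, the entries of $t-t^\flat$ are sums of entries of $\nabla^2\varphi$ along paths from $i$. By (4), those of $t^\flat-t^\sharp$ are similar sums along a path to the nearest side. Hence
$$[t-t^\flat]_i+e^{-cd_i}[t^\flat-t^\sharp]_i\le C[\nabla^2\varphi]_i,$$
and likewise for $s=\nabla U$.

Taking $s=0$ in (13) proves (a). Subtracting that case from (13) and using (12) proves (b) with $\delta=0$. The same argument gives $|\mathcal H(\nabla U)|\le C[\nabla^2U]_i$.

*Step 3 (general $F$).* We have
$$h_i=F(x_i)\mathcal H(\nabla U)-\sum_k\mathbf G_{ik}\int_{C_k-x_i}z\,\big(F(x_i+z)-F(x_i)\big)\,dz ,$$
with $|F-1|\le\delta$, $|\nabla F|\le C\delta/n$ and $|\nabla^2F|\le C\delta/n^2$. Step 2 controls the first term. In the sum, varying the domains costs $C\delta n^{-1}[\nabla\varphi]_i$, and varying $x_i$ in the integrand costs $C\delta n^{-2}|\varphi_i|$. Since $[\nabla\varphi]_i\le C|(\nabla\varphi)_i|+C[\nabla^2\varphi]_i$, we obtain (b).

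Claim (c) follows from Taylor's formula, as the kernel $r^{|k|}/(2\vartheta)$ has variance $2\kappa$. □

2.2. *A stronger norm.* For $0<\alpha<\frac14$, define the Morrey-type norm
$$\|z\|_*^2=\max_{j\in I}\sum_i\Big(\frac n{1+|i-j|}\Big)^\alpha|z_i|^2 .$$
Then $c\|z\|\le\|z\|_*\le Cn\|z\|_\infty$, and $z\mapsto[z]$ is bounded for both $\|\cdot\|$ and $\|\cdot\|_*$. The next lemma is a lattice version of two classical estimates [12]. Its constants depend on $\alpha$, which is fixed in Lemma 6.

LEMMA 5. (a) *One has*
$$|(\nabla\varphi)_i-(\nabla\varphi)_j|\le C\Big(\frac{|i-j|}n\Big)^{\alpha/2}\|\nabla^2\varphi\|_*,\qquad \|\nabla\varphi\|_\infty+\frac{\|\varphi\|_\infty}n\le C\|\nabla^2\varphi\|_* .$$

(b) *If $\partial\psi$ is the ordinary lattice gradient of $\psi$, then*
$$\|z\psi\|\le C\|z\|_*(\|\partial\psi\|+\|\psi\|/n).$$

PROOF. Subdivide $I$ dyadically into nearly square boxes. By Poincaré's inequality, the means of $\psi$ over a box and over one of its children differ by at most $C$ times the $\ell^2$ norm of $\partial\psi$ on the box. Telescoping with $\psi=\nabla\varphi$, and using (3), gives (a).

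For (b), write $\psi$ as its mean plus the sum over the scales $R$ of these differences $\psi_R$. Then $\|z\psi_R\|\le C(R/n)^{\alpha/2}\|z\|_*\|\partial\psi\|$, which is summable. □

LEMMA 6. *If $\alpha$ is small enough, depending only on $T$, then $\|\nabla^2\varphi\|_*\le C\|A\varphi\|_*$.*

PROOF. We use Widman's hole-filling device [16]. Fix $j$ and write $\rho_i=|i-j|_\infty$. Call a dyadic $R\in[8,n/10]$ *good* if each side of $I$ is at distance at most $R/4$ or more than $4R$ from $j$. Only boundedly many $R$ are not good.

Let $R$ be good, and consider the frame $\{i:R/2\le\rho_i\le4R\}$. Let $\zeta$ be a product cutoff equal to 1 for $\rho_i\le2R$ and to 0 for $\rho_i\ge3R$. Choose an affine field $a$ as follows.

- If no side is close, $a$ may be any affine field.
- If only the left side is close, take $a_i=(a_1\xi_{i_1},\,a_0+a_2\xi_{i_2})$.
- If the bottom side is also close, take in addition $a_0=0$.

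The other cases are symmetric. In all cases $\nabla^2a=0$ on the support of $\zeta$.

Fix the free coefficients so that the corresponding slopes and components of $\varphi-a$ have zero mean on the frame. The other quantities are controlled at the close sides: the shears by (4), and the normal components by the axial slopes. The cutoff is constant in the normal direction there. Two applications of Poincaré's inequality give
$$\|\nabla^2(\zeta(\varphi-a))\|_{\rm frame}\le C\|\nabla^2\varphi\|_{\rm frame}.$$

Apply Lemma 3 to $\zeta(\varphi-a)$. Use Lemma 4(a), and commute $\mathcal K$ with the indicator of $\{\rho_i\le R\}$. This yields
$$\sum_{\rho_i\le R}|(\nabla^2\varphi)_i|^2\le C\sum_{\rho_i\le R}|(A\varphi)_i|^2+C\sum_ie^{-c\,\mathrm{dist}(\rho_i,[R/2,4R])}|(\nabla^2\varphi)_i|^2 .$$
Multiply by $(n/R)^\alpha$, sum over the good $R$, and maximize over $j$. With constants independent of small $\alpha$, we get
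$$\frac c\alpha\|\nabla^2\varphi\|_*^2\le\frac C\alpha\big(\|A\varphi\|_*^2+\|\nabla^2\varphi\|^2\big)+C\|\nabla^2\varphi\|_*^2 .$$
For small $\alpha$ the last term is absorbed, and Lemma 3 bounds $\|\nabla^2\varphi\|$. □

2.3. *Proof of Theorem 2.* (a) When $\|\nabla^2U\|_*$ is small, Lemmas 4(b) and 5, with (3), give
$$\|(\nabla h(U)-A)\varphi\|\le C(\|\nabla^2U\|_*+\delta)\|\nabla^2\varphi\|,\tag{14}$$
and the same inequality with $\|\cdot\|_*$ in place of $\|\cdot\|$. Also $\|h(0)\|_*\le C\delta$ by Lemma 4(c).

If we only know that $\|\nabla U\|_\infty\le\eta$, integrating Lemma 4(b) along the segment from $0$ to $U$ gives
$$\|h(U)-AU\|_*\le C\delta+C(\eta+\delta)\|\nabla^2U\|_* .$$
For small $\eta$ and $\delta$, Lemma 6 then yields
$$\|\nabla^2U\|_*\le C(\|h(U)\|_*+\delta)\qquad\text{on }\mathcal O(\eta).\tag{15}$$

Choose $\eta_1$ small enough that the ball $\mathcal U=\{\|\nabla^2U\|_*\le\eta_1\}$ lies in $\mathcal O(\eta/2)$. If $\eta_1$, and then $\delta_0$, are small, (14) and Lemma 6 show that $U\mapsto U-A^{-1}h(U)$ is a contraction of $\mathcal U$ into itself. Call its fixed point $U^*$.

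By (15), every equilibrium in $\mathcal O(\eta)$ satisfies $\|\nabla^2U\|_*\le C\delta$. It therefore lies in $\mathcal U$ and equals $U^*$. The cells have diameter at most $C/n$ in the original scale, which gives the error bound.

(b) By (14), the estimate of Theorem 1 remains true with $\nabla h(U^*)$ in place of $A$. So every eigenvalue $\lambda$ has positive real part. Apply the estimate to an eigenvector $\varphi$, with spectral parameter $-\mathrm i\operatorname{Im}\lambda$. Using (3), we get
$$\|\nabla^2\varphi\|\le C\operatorname{Re}\lambda\,\|\varphi\|\le Cn^2\operatorname{Re}\lambda\,\|\nabla^2\varphi\| .$$
Returning to $h^\sigma$ multiplies $\lambda$ by $4\vartheta^2\ell^{-2}$.

(c) Let $U(t)$ solve $\dot U=-h(U)$ with $U(0)=0$, and suppose that it stays in $\mathcal U$ on $[0,\tau]$. By (15), it suffices to bound $y=h(U)$, which solves $\dot y=-\nabla h(U)y$. Put
$$\mathcal D=(L_D\otimes\mathrm{Id}+\mathrm{Id}\otimes L)\oplus(L\otimes\mathrm{Id}+\mathrm{Id}\otimes L_D),$$
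$$N(y)^2=\int_0^\tau t^{3/4}\big(\|\dot y\|^2+\|\mathcal Dy\|^2\big)\,dt .$$
The matrix $\mathcal D$ is symmetric, with $\langle y,\mathcal Dy\rangle\asymp\|\nabla y\|^2$ and $\|\mathcal Dy\|\asymp\|\nabla^2y\|$. Diagonalizing it and using Duhamel's formula, we find, with $y_0=y(0)$,
$$N(e^{-t\mathcal D}y_0)\le C\|\mathcal D^{1/8}y_0\|,\qquad \|\mathcal D^{1/8}y(\tau)\|\le\|\mathcal D^{1/8}y_0\|+CN(y).\tag{16}$$

We also need weighted maximal regularity [13]: if $\dot z+Az=\phi$ and $z(0)=0$, then
$$N(z)^2\le C\int_0^\tau t^{3/4}\|\phi\|^2\,dt .\tag{17}$$
We recall the argument, to show that $C$ does not depend on $n$. Without the weight, (17) follows from Theorem 1 and Plancherel's theorem. Theorem 1 also gives $\|Ae^{-tA}\|\le C/t$. Inserting the weight thus adds an integral operator with kernel at most $C((t/s)^{3/8}-1)/(t-s)$ for $s<t$. This is bounded on $L^2$ by Schur's test.

Apply (17) to $z=y-e^{-t\mathcal D}y_0$, and absorb the term $(\nabla h(U)-A)y$ using (14). With (16), this gives
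$$\|\mathcal D^{1/8}y(\tau)\|\le C\|\mathcal D^{1/8}y_0\| .$$

To bound the right-hand side, let $1\le R\le n$ and put $\tilde y_i=\min(d_i/R,1)(y_0)_i$. Lemma 4(c) gives
$$\|y_0-\tilde y\|^2+R^2\|\nabla\tilde y\|^2\le C\delta^2R/n .$$
So the spectral mass of $y_0$ above $R^{-2}$ is at most $C\delta^2R/n$. Summing over dyadic $R$, and using $\|y_0\|\le C\delta$, gives $\|\mathcal D^{1/8}y_0\|^2\le C\delta^2n^{-1/2}$.

Let $\mathbf 1_R$ be multiplication by the indicator of a box of side $R$. The inequality $\|y\|_4^2\le Cn\|\nabla y\|^2$ gives $\mathbf 1_R\le CRn\,\mathcal D$. The fourth root is operator monotone, so $\mathbf 1_R\le C(Rn)^{1/4}\mathcal D^{1/4}$. Hence
$$\|\mathbf 1_Ry(\tau)\|^2\le C\delta^2(R/n)^{1/4}.$$
As $\alpha<\frac14$, it follows that $\|y(\tau)\|_*\le C\delta$.

By (15), $\|\nabla^2U(\tau)\|_*\le C\delta<\eta_1$, so the solution never leaves $\mathcal U$. Since $N(y)$ is bounded as $\tau\to\infty$, $h(U(t))$ tends to 0 along a sequence of times. Thus $U^*$ is a limit point, and (b) implies convergence.

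(d) Fix $n$, and write the algorithm as
$$X^{t+1}=X^t-\varepsilon_{t+1}h^\sigma(X^t)-(M^{t+1}-M^t),\qquad M^0=0 .$$
Then $M$ is a martingale, and $\mathbb E\sup_t\|M^t\|^2\le C_n\sum\varepsilon_t^2$. So $\sup_t\|M^t\|$ is as small as we wish, with probability at least $1-\theta$.

On that event, $X^t+M^t$ is an Euler scheme for (2) with small steps and a uniformly small error in the drift. By (c) and Gronwall's lemma, it follows the ODE into a small sublevel set of a quadratic Lyapunov function at $x^*$. By (b), it cannot leave that set afterwards. Hence $X^t$ stays in $\mathcal O(\eta)$, and eventually in a compact subset of the attracting area of $x^*$. The Kushner–Clark theorem ([11]; see [9, Theorem 1]) gives $X^t\to x^*$ a.s. on this event. □

## 3. Large networks.

3.1. *The continuum limit.* Let $M$ be a matrix close to the identity, and let $\mathfrak c(M)$ be the integral of $zz^\top$ over the Voronoï cell of the origin in the lattice $M\mathbb Z^2$. For an $\mathbb R^2$-valued symmetric bilinear form $S$, consider the points $Mk+\frac t2S(k,k)$ with $|k|_\infty\le1$. Let $\mathfrak m(M)S$ be the derivative at $t=0$ of the integral of $z$ over the cell of the origin. Both $\mathfrak c$ and $\mathfrak m$ are Lipschitz, by Step 1 of Lemma 4.

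THEOREM 3. *Let $f$ be as in Theorem 2, with $\delta_0$ small enough. There is a $C^1$ diffeomorphism $\Phi\in H^2$ of the unit square such that*
$$\max_i|x_i^*-\Phi(x_i^\circ)|\to0\qquad\text{as }n\to\infty .$$
*It preserves each side, and $D\Phi$ is diagonal on the boundary. With $\varrho=f(\Phi)\det D\Phi$, it solves*
$$\frac\kappa\varrho\operatorname{div}(\varrho^2\nabla\Phi)+f(\Phi)\,\mathfrak m(D\Phi)D^2\Phi+\mathfrak c(D\Phi)\nabla f(\Phi)=0 .\tag{18}$$
*In particular, the empirical measure of the weights converges to the measure with density $\nu_f=1/(\det D\Phi\circ\Phi^{-1})$.*

The first term of (18) is the operator of Ritter and Schulten [15]. The other two account for the shape of the cells.

PROOF. We have $\|\nabla^2U^*\|_*\le C\delta$. By Lemma 5(a), along a subsequence the rescaled states and their slopes converge uniformly, to $\Phi$ and $D\Phi-\mathrm{Id}$. The second differences, multiplied by $\ell$, converge weakly in $L^2$ to $D^2\Phi$, which inherits the Morrey bound. The boundary conditions follow from Definition 1 and (4). As $|D\Phi-\mathrm{Id}|\le C\delta$, the map $\Phi$ is a diffeomorphism.

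Put $\mu_k=\int_{C_k}F$. The equilibrium equation reads
$$\mu_i\sum_k\mathbf G_{ik}(x_k-x_i)+\sum_k\mathbf G_{ik}(\mu_k-\mu_i)(x_k-x_i)+\sum_k\mathbf G_{ik}\int_{C_k}(\omega-x_k)F\,d\omega=0 .$$
Multiply it by $\ell$ and work on a compact subset of the open square. There $\mu\to\varrho$ uniformly, and the differences of $\mu$, multiplied by $\ell$, are bounded in $L^2$. So the first two terms converge weakly to $\kappa\varrho\Delta\Phi$ and $2\kappa D\Phi\nabla\varrho$.

In the third term, expand $F$ around $x_k$ and expand the cell around the lattice with frozen slopes. The remainders are quadratic in $|\nabla^2U^*|$ and $1/n$, so they tend to 0 in $L^1$ after multiplication by $\ell$. The main terms converge weakly to the last two terms of (18).

It remains to show that the limit is unique. After division by $f(\Phi)$, equation (18) has the form
$$\mathfrak a(D\Phi)D^2\Phi+\mathfrak b(D\Phi)\nabla\log f(\Phi)=0,$$
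with $\mathfrak a$ and $\mathfrak b$ Lipschitz. By the proof of Proposition 1, the first component of $\mathfrak m(\mathrm{Id})D^2Y$ is $\frac14\partial_1^2Y^1-\frac1{12}\partial_2^2Y^1$. Hence $\mathfrak b(\mathrm{Id})=(2\kappa+\frac1{12})\mathrm{Id}$, and the operator $\mathcal L=\mathfrak a(\mathrm{Id})D^2$ has symbol $-\mathcal M(k)$, where
$$\mathcal M(k)=\begin{pmatrix}(3\kappa+\frac14)k_1^2+(\kappa-\frac1{12})k_2^2&2\kappa k_1k_2\\2\kappa k_1k_2&(\kappa-\frac1{12})k_1^2+(3\kappa+\frac14)k_2^2\end{pmatrix}\ge c|k|^2 .$$

The difference $Y$ of two limits extends by reflection to a periodic $H^2$ field, odd in the normal component and even in the tangential one. Therefore $\|Y\|_{H^2}\le C\|\mathcal LY\|_{L^2}$. On the other hand,
$$|\mathcal LY|\le C\delta|D^2Y|+C(|D^2\Phi|+\delta)(|DY|+|Y|).$$
Lemma 5(b) holds in the continuum with the same proof, and gives $\|\mathcal LY\|_{L^2}\le C\delta\|Y\|_{H^2}$. So $Y=0$. □

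3.2. *There is no magnification law.*

THEOREM 4. *Let $k\in\mathbb N^2\setminus\{0\}$ and $\psi_k(\omega)=\cos(\pi k_1\omega_1)\cos(\pi k_2\omega_2)$. As $t\to0$,*
$$\nu_{1+t\psi_k}=1+t\chi(k)\psi_k+O(t^2)\quad\text{in }L^2,\qquad \chi(k)=(2\kappa+\tfrac1{12})\,k^\top\mathcal M(k)^{-1}k .$$
*In particular,*
$$\chi(1,0)=\frac{24\kappa+1}{36\kappa+3},\qquad \chi(1,1)=\frac{24\kappa+1}{36\kappa+1}.$$
*There is no Borel function $\Psi$ such that $\nu_f$ is proportional to $\Psi(f)$ for all smooth densities $f$ close to 1.*

PROOF. Let $Y_k$ be the trigonometric solution of $\mathcal LY_k=-(2\kappa+\frac1{12})\nabla\psi_k$ with the above boundary conditions. Then $\operatorname{div}Y_k=-\chi(k)\psi_k$.

The field $\Phi-\mathrm{id}$ is $O(t)$ in both $C^1$ and $H^2$. So $\mathcal L(\Phi-\mathrm{id}-tY_k)=O(t^2)$ in $L^2$, and $\Phi=\mathrm{id}+tY_k+O(t^2)$ in $H^2$. Expanding the Jacobian gives the formula.

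Suppose that $\Psi$ exists. The laws of $\psi_{(1,0)}$ and $\psi_{(1,1)}$ both dominate a multiple of Lebesgue measure on $[-\frac12,\frac12]$. So two constant multiples of $y\mapsto\Psi(1+ty)$ equal
$$1+t\chi(1,0)y+O(t^2)\qquad\text{and}\qquad 1+t\chi(1,1)y+O(t^2)$$
in $L^2([-\frac12,\frac12])$. Integrating in $y$ shows that the ratio of the constants is $1+O(t^2)$. This forces $\chi(1,0)=\chi(1,1)$, which is false. □

INTERPRETATION. The value $\chi(1,0)$ is the exponent predicted in [5] for a one-dimensional neighborhood of variance $2\kappa$. In the plane, the exponent depends on the direction in which the density varies. For $\kappa=\frac12$ it is $13/21$ along the axes and $13/19$ along the diagonals. Both values tend to $2/3$ as the neighborhood widens.

## 4. Scope and open questions.

The results concern densities close to the uniform one. Some restriction is to be expected, since the simulations in [9] show unstable grids for strongly nonuniform product densities. We have not determined the admissible contrast.

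The condition $\kappa\ge\frac12$ is only sufficient. The symbol $\mathcal M$ ceases to be positive at $\kappa=\frac1{12}$, in line with the instability of large square grids without neighbors [9, Theorem 5(b)].

The border correction of $\sigma$ is used in Sections 1 and 2.1. We have not proved these theorems for the uncorrected exponential function or for eight neighbors. Finally, Theorem 2 starts from the regular grid, and does not address ordering from an arbitrary initial state.
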